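\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\slow}{\mathrm{slow}}
\newcommand{\fast}{\mathrm{fast}}
\newcommand{\logit}{\operatorname{logit}}

\title[One-step TMLE without positivity]{One-step TMLE for weighted average treatment effects without positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
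Liu, Lopatto, and Malenica proved that the one-step targeted maximum likelihood estimator (TMLE) of a weighted average treatment effect is efficient under strong positivity, a $C^3$ weight, and several local conditions on the initial estimate. We remove the local conditions, replace positivity by a fourth-moment bound on the balancing weights, and allow weight functions with corners. We also show that targeting terminates from every initial estimate with exponentially high probability. The conditions are sharp in two respects. With only $p<4$ moments, the path can stall when the initial plug-in error decays at a power slower than $n^{-1/p}$. For every nonconstant weight, an outcome-regression error of order $n^{-1/4}$ can cause bias even when the propensity score is known. Slowing the propensity coordinate of the path removes both obstructions, and gives a one-step TMLE that is efficient under a second moment and a product rate.
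\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Targeted maximum likelihood estimation (TMLE) produces an efficient plug-in estimator by moving a preliminary estimate of the data distribution until the sample mean of the efficient influence function (EIF) vanishes \cite{vdLR}. The one-step version of van der Laan and Gruber \cite{vdLG} makes this move along a single curve, the universal least favorable path (ULFP). Most analyses suppose that the procedure stops and that its output is accurate. Proofs of these facts from the dynamics are recent; see \cite{LiGan} for the iterated algorithm and \cite{Wei} for a local result in finite-dimensional models.

A weighted average treatment effect (WATE) averages the conditional effect against a function $\lambda$ of the propensity score \cite{HIR,LMZ}. The overlap, matching, entropy, and beta weights \cite{LMZ,LiGreene,ZMT,MZ} were designed for studies in which some subjects are almost certain to receive one of the treatments. A theory for these estimands should therefore allow the propensity score to approach, or equal, $0$ and $1$.

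The closest earlier work is that of Liu, Lopatto, and Malenica \cite{LLM}. They construct the ULFP for a WATE on a short time interval, locate a root of the score there, and prove that the cross-fitted estimator is efficient \cite[Theorems 3.8--3.10]{LLM}. In addition to $o_p(n^{-1/4})$ nuisance rates, they require a $C^3$ weight, binary outcomes, and a set of local bracketing conditions. These keep the true and estimated nuisance functions away from $0$ and $1$, keep them close to each other in supremum norm, and bound the initial total variation error and score bias. Outside TMLE, Wang, Liu, and Yang \cite{WLY} obtain efficient estimating-equation estimators of WATEs under a product rate, assuming strong positivity and a Lipschitz derivative of $\lambda$. For the average treatment effect itself, efficiency without strong positivity is well studied \cite{CHT,KT}. In that case, however, the ULFP leaves the propensity score fixed, and the difficulties treated here do not arise.

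This paper determines how far these hypotheses can be relaxed. We construct the path for all time, and show that targeting terminates from any initial estimate. We then prove that the estimator of \cite{LLM} is efficient with no bracketing conditions, and with positivity replaced by a fourth-moment bound. For overlap weights, ordinary mean squared error rates suffice for every nondegenerate law, and we give a finite-sample bound. Under a margin condition, the theory includes the matching and trapezoidal weights, which are excluded in \cite{LLM,WLY}. It thus covers every continuous weight in \cite[Table 1]{LLM}. We do not treat hard trimming.

We also identify two limits of the estimator. First, the path can drive the fitted propensity score of one treated subject to zero before the bias has been removed. This makes the fourth moment unimprovable in general, and produces a threshold at $\nu=7/4$ in the beta family. Second, the path transfers error from the outcome regression to the propensity score, so the estimator is not rate doubly robust for any nonconstant weight. Both problems disappear if the treatment likelihood receives a large weight in the loss, which slows the propensity coordinate of the corresponding ULFP. To our knowledge, the global results, the moment threshold, and this repair are new.

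Several ingredients come from earlier work. The differential equation and the algebra of the second-order remainder are those of \cite{LLM}, and the EIF is from \cite{WLY}. Logistic fluctuations for bounded outcomes are from \cite{GvdL}, and weighting the loss is a familiar device in TMLE; see \cite{XGvdL}. The margin condition follows \cite{AT}, and our product condition is modeled on those for Riesz representers \cite{CNS}.

Section~\ref{s:prelim} defines the estimand, the path, and the estimator. Section~\ref{s:main} states the results and applies them to splines. All proofs are in the appendices.

\section{Notation and Preliminaries}\label{s:prelim}

We write $g(u)=u(1-u)$. The letters $c$ and $C$ denote positive constants that do not depend on the sample size and may change from line to line.

\subsection{Statistical Model}
Let $O=(X,A,Y)$ have law $P^*$, where $X$ takes values in an arbitrary measurable space $\mathcal X$, $A\in\{0,1\}$, and $Y\in[0,1]$. Set
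\[
e^*(x)=\E[A\mid X=x],\qquad q_a^*(x)=\E[Y\mid A=a,X=x],\qquad U^*=(q_1^*,q_0^*,e^*).
\]
Where treatment $a$ has probability zero, $q_a^*$ is given arbitrary values in $[0,1]$. For a nuisance triple $U=(q_1,q_0,e)$, write $\tau=q_1-q_0$. We measure nondegeneracy by
\[
\gamma^*=\E\big[g(e^*)\{g(q_1^*)+g(q_0^*)\}\big].
\]
It is positive when, on some set of positive probability, both treatments occur and some outcome regression lies in $(0,1)$.

\subsection{Weighted Average Treatment Effect}
The weight $\lambda$ is continuous on $[0,1]$ and positive on $(0,1)$. It is $C^2$ on $(0,1)\setminus\cK$, where $\cK\subset(0,1)$ is a finite and possibly empty set of corners. We set $\lambda'=0$ on $\cK$. The balancing weights are $w_1(u)=\lambda(u)/u$ and $w_0(u)=\lambda(u)/(1-u)$. For a law $Q$ on $\mathcal X$, let
\[
\Omega(Q,U)=Q[\lambda(e)],\qquad \psi(Q,U)=\frac{Q[\lambda(e)\tau]}{\Omega(Q,U)}.
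\]
The WATE is $\psi^*=\psi(P_X^*,U^*)$, and we write $\Omega^*=\Omega(P_X^*,U^*)$.

\subsection{Efficient Influence Function}
For $o=(x,a,y)$, $\theta\in[-1,1]$, and $e(x)\in(0,1)$, define
\begin{equation}\label{e:M}
M(o;U,\theta)=\lambda(e)(\tau-\theta)+(a-e)\left\{\frac{\lambda(e)}{g(e)}(y-q_a)+\lambda'(e)(\tau-\theta)\right\},
\end{equation}
with all functions evaluated at $x$. Let $M^*=M(O;U^*,\psi^*)$ when $g(e^*(X))>0$, let $M^*=0$ otherwise, and put $D^*=M^*/\Omega^*$.

Under positivity, $D^*$ is the full-model EIF of \cite{WLY,LLM}. It remains the EIF under the assumptions of Section~\ref{s:assumptions}. Indeed, along $(1+\eps f)\,dP^*$ with $f$ bounded and centered, $\logit e$ and $q_a$ move at bounded speed on $\{g(e^*)>0\}$. The assumptions make $g\lambda'$ bounded, exclude atoms of $e^*(X)$ in $\cK$, and give $D^*\in L^2(P^*)$. One may therefore differentiate under the integral, and the derivative of the WATE at $\eps=0$ is $\E[D^*f]$.

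\subsection{The Targeting Path}
Let $O_1,\dots,O_m$ be independent draws from $P^*$, which we call units. Write $\P_m$ for their empirical measure and $Q_m$ for that of their covariates. Let $U_0\colon\mathcal X\to(0,1)^3$ be a measurable initial estimate computed from an independent training sample. Let $\cG$ be the $\sigma$-field generated by the training sample and $X_1,\dots,X_m$.

Given a $\cG$-measurable speed $\kappa\in(0,1]$, we evolve the values of $U_0$ at $X_1,\dots,X_m$ by
\begin{equation}\label{e:ode}
\begin{gathered}
\frac{d}{ds}\logit q_{1,s}=w_1(e_s),\qquad \frac{d}{ds}\logit q_{0,s}=-w_0(e_s),\\
\frac{d}{ds}\logit e_s=\kappa\lambda'(e_s)(\tau_s-\psi_s).
\end{gathered}
\end{equation}
Here $\psi_s=\psi(Q_m,U_s)$, and we also write $\Omega_s=\Omega(Q_m,U_s)$. For $\kappa=1$, this is the ULFP of \cite{LLM} after the time change $dt=\Omega_s\,ds$, which does not affect the estimator.

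The path is run from $s=0$ in both directions, with two conventions for situations that cannot occur in \cite{LLM}.
\begin{enumerate}
\item A propensity score that is in $\cK$ stays there, in agreement with $\lambda'=0$. The outcome regressions of that unit continue to move.
\item A unit whose propensity score reaches $0$ or $1$ becomes \emph{inactive} and keeps its three limiting values.
\end{enumerate}
We call an arrival at $\cK\cup\{0,1\}$ an \emph{absorption}. Put $M_i(s)=M(O_i;U_s,\psi_s)$ for an active unit, and $M_i(s)=\lambda(e_s)(\tau_s-\psi_s)$, evaluated at $X_i$, for an inactive one. The score and the weighted log-likelihood are $S(s)=m^{-1}\sum_iM_i(s)$ and
\begin{align*}
L(s)={}&\P_m\big[Y\log q_{A,s}+(1-Y)\log(1-q_{A,s})\big]\\
&+\kappa^{-1}\P_m\big[A\log e_s+(1-A)\log(1-e_s)\big],
\end{align*}
where $0\log0=0$. The equation $S(s)=0$ is the empirical EIF equation.

Let $\cI$ be the set of $s$ at which $L(s)>-\infty$ and some unit is active. We stop at the first sign change of the score:
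\[
\hat s=\begin{cases}
\inf\{s\in\cI: s\ge0,\ S(s)\le0\},& S(0)\ge0,\\
\sup\{s\in\cI: s\le0,\ S(s)\ge0\},& S(0)<0.
\end{cases}
\]
We say that \emph{targeting terminates} if the relevant set is nonempty. Otherwise we put $\hat s=0$.

Finally, split a sample of size $n=2m$ into two halves, and let each serve in turn as the training sample for the other. The cross-fitted estimator $\hat\psi_{\CF}$ is the average of the two values of $\psi_{\hat s}$. The variance estimator $\hat\sigma^2_{\CF}$ is the average of $\{M_i(\hat s)/\Omega_{\hat s}\}^2$ over all $n$ units.

\section{Main Results}\label{s:main}

\subsection{Notation}
For a triple $U$ with $e\in(0,1)$, write $\delta_e=e^*-e$ and $\delta_a=q_a^*-q_a$, and let
\[
\pi=e^*(1-e)+e(1-e^*)=\E\big[|A-e|\bigm|X\big].
\]
We use three pointwise errors:
\begin{gather*}
r_e=|\delta_e|/\sqrt\pi,\qquad r=r_e+\sqrt\pi\,(|\delta_1|+|\delta_0|),\\
\tilde r=|\delta_e|+e^*|\delta_1|+(1-e^*)|\delta_0|.
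\end{gather*}
The first is comparable to the Hellinger distance between the two conditional laws of $A$. The second discounts outcome errors where overlap is poor. The mean square of the third is controlled by the usual prediction errors for the regressions of $A$ on $X$ and of $Y$ on $(A,X)$. When $e$ and $e^*$ are bounded away from $0$ and $1$, both $r$ and $\tilde r$ are comparable to $|\delta_e|+|\delta_1|+|\delta_0|$.

Unless another triple is indicated, these quantities refer to $U_0$. We write $\|\cdot\|_j$ for the $L^j(P_X^*)$ norm with the training sample held fixed. Conditions on $U_0$ are imposed on both folds.

\subsection{Assumptions}\label{s:assumptions}
The first assumption describes the weight near the endpoints by means of an envelope $h$ for the balancing weights.

\begin{assumption}\label{a:weight}
There are a function $h\colon(0,1)\to[1,\infty)$ and a constant $C_\lambda$ such that
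\[
\lambda\le C_\lambda gh,\qquad |\lambda'|\le C_\lambda h,\qquad|\lambda''|\le C_\lambda h/g\qquad\text{on }(0,1)\setminus\cK.
\]
The function $uh(u)$ is nondecreasing and $(1-u)h(u)$ is nonincreasing. For each $p\ge2$ and near each endpoint, $gh^p$ is bounded or monotone.
\end{assumption}

Table~\ref{t:weights} lists envelopes. In each case $h$ is comparable to $1+\lambda/g$.

\begin{table}[ht]
\caption{Envelopes for the continuous weights of \cite[Table 1]{LLM}.}\label{t:weights}
\small
\begin{tabular}{lll}
\hline
Weight & $\lambda(u)$ & $h(u)$\\
\hline
Overlap & $g(u)$ & $1$\\
Matching & $\min\{u,1-u\}$ & $1$\\
Trapezoidal & $\min\{1,Ku,K(1-u)\}$ & $1$\\
Entropy & $-u\log u-(1-u)\log(1-u)$ & $1-\log g(u)$\\
Beta, $\nu_1,\nu_2\ge1$ & $u^{\nu_1-1}(1-u)^{\nu_2-1}$ & $u^{-(2-\nu_1)_+}(1-u)^{-(2-\nu_2)_+}$\\
Treated & $u$ & $1/(1-u)$\\
Controls & $1-u$ & $1/u$\\
Whole population & $1$ & $1/g(u)$\\
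Smooth trimming & smooth and positive on $[0,1]$ & $1/g(u)$\\
\hline
\end{tabular}
\end{table}

The second assumption concerns the law. Put $B=g(e^*)h(e^*)^2$ where $g(e^*)>0$, and $B=0$ elsewhere.

\begin{assumption}\label{a:law}
We have $\gamma^*>0$ and $\E[B]<\infty$. Moreover, $\lambda(e^*)=0$ almost surely on $\{g(e^*)=0\}$.
\end{assumption}

The last requirement is needed to identify $\psi^*$. For the weights in Table~\ref{t:weights}, $\E[B]<\infty$ says that $w_A(e^*(X))$ has a second moment. If the conditional outcome variances are bounded below, this is the same as a finite efficiency bound. For the first four rows, and for beta weights with $\nu_1,\nu_2\ge3/2$, the assumption reduces to $\gamma^*>0$.

The third assumption is void for weights without corners. Let $\Delta$ be the distance from $e^*(X)$ to $\cK$, with $\Delta=\infty$ if $\cK$ is empty.

\begin{assumption}\label{a:margin}
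We have $P^*(\Delta\le t)\le Ct$ for all $t>0$, and
\[
\big\|\delta_e\one\{\Delta\le2|\delta_e|\}\big\|_1=o_p(n^{-1/2}).
\]
\end{assumption}

Given the first condition, the second holds if $\|\delta_e\|_\infty=o_p(n^{-1/4})$. It also holds if $\|\delta_e\|_2=o_p(n^{-3/8})$, since its left side is at most $Ct^2+\|\delta_e\|_2^2/t$ for every $t>0$.

\subsection{Results}
Our first result constructs the path for all time.

\begin{theorem}\label{t:path}
Suppose Assumption~\ref{a:weight} holds. For every sample, every $U_0$, and every $\kappa\in(0,1]$, there is a unique continuous path $(U_s)_{s\in\R}$ that satisfies \eqref{e:ode} and the two conventions. It has at most $m$ absorptions in each direction. While some unit is active, $\psi_s$ is continuous and nondecreasing. The set $\cI$ is an open interval containing $0$, and $L'=S$ on $\cI$ except at absorption times.

If $\cK=\emptyset$ and $|\lambda'(u)|\le C(1+|\logit u|)$, there are no absorptions and $\cI=\R$.
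\end{theorem}

The identity $L'=S$ shows that, for every $\kappa$, the path is universal least favorable for the loss $-L$ in the sense of \cite{vdLG}, up to the time change. The next theorem places no accuracy requirement on the initial estimate.

\begin{theorem}\label{t:terminate}
Suppose Assumption~\ref{a:weight} holds. For every $P^*$, $U_0$, and $\kappa$, with probability at least $1-2(1-\gamma^*)^m$, the function $L$ tends to $-\infty$ at both ends of $\cI$ and targeting terminates. In that case $S(\hat s)=0$, unless $\hat s$ is an absorption time.
\end{theorem}

We now state the main theorem. Call the path \emph{damped} if
\[
\kappa\le\frac{1}{\sqrt m\,\max_{i\le m}h(e_0(X_i))}.
\]
This bound can be computed from the data.

\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:weight}--\ref{a:margin} hold, together with one of the following.
\begin{enumerate}
\item[(a)] We have $\kappa=1$ and, for some $p\in(2,4]$,
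\[
\|\pi h(e_0)^p\|_1=O_p(1),\qquad \|h(e_0)r^2\|_1=o_p(n^{-1/2}).
\]
If $p<4$, we also have $\psi(Q_m,U_0)-\psi^*=o_p(n^{-1/p})$.
\item[(b)] The path is damped, and
\[
\|h(e_0)r_e\|_2+\|r\|_2=o_p(1),\qquad \|h(e_0)r_e\|_2\,\|r\|_2=o_p(n^{-1/2}).
\]
\item[(c)] We have $h\equiv1$, and $\lambda''$ is bounded. Either $\kappa=1$ and $\|\tilde r\|_2=o_p(n^{-1/4})$, or the path is damped, $\|\tilde r\|_2=o_p(1)$, and $\|\delta_e\|_2\|\tilde r\|_2=o_p(n^{-1/2})$.
\end{enumerate}
Then $\hat s=o_p(1)$ and $S(\hat s)=o_p(n^{-1/2})$ in each fold, and
\[
\sqrt n\,(\hat\psi_{\CF}-\psi^*)=\frac1{\sqrt n}\sum_{i=1}^nD^*(O_i)+o_p(1).
\]
Moreover, $\hat\sigma_{\CF}^2\to\sigma^2=\E[(D^*)^2]$ in probability. If $\sigma^2>0$, which is automatic for binary $Y$, then $\sqrt n(\hat\psi_{\CF}-\psi^*)/\hat\sigma_{\CF}$ converges in distribution to $N(0,1)$.
\end{theorem}

\begin{remark}
Part (a) with $p=4$ contains \cite[Theorem 3.10]{LLM}. Under the hypotheses there, $U^*$ and, with probability tending to one, $U_0$ take values in $[2\eta,1-2\eta]^3$ for a fixed $\eta>0$. Redefine $\lambda$ outside $[\eta,1-\eta]$ so that it is positive and $C^2$ on $[0,1]$, and take $h=1/g$. Then $h(e_0)$ and $1/\pi$ are bounded, so (a) reduces to the three $o_p(n^{-1/4})$ rates. Since $\hat s=o_p(1)$, the path does not meet the modified part of $\lambda$, and $\hat s$ corresponds to the unique local root used in \cite{LLM}, with probability tending to one.
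\end{remark}

\begin{remark}
By Lemma~\ref{l:compare}, $\pi\le C\{g(e_0)+r_e^2\}$. Hence the fourth-moment condition in (a) follows from the rate condition whenever $gh^4$ is bounded and $\sup_xh(e_0(x))=O_p(n^{1/6})$. For entropy weights it is enough to truncate $e_0$ to $[1/n,1-1/n]$.

Under strong positivity, (b) becomes the product condition of \cite{WLY} for weights with nonvanishing curvature. For affine weights their condition omits the term $\|\delta_e\|_2^2$, and ours does not.
\end{remark}

For smooth weights that vanish at the endpoints, such as the overlap weight, the expansion holds in finite samples and uniformly in the law.

\begin{theorem}\label{t:finite}
Let $\cK=\emptyset$, $\lambda\in C^2[0,1]$, $\lambda(0)=\lambda(1)=0$, and $\gamma^*>0$. There is a constant $C$, depending only on $\lambda$ and $\gamma^*$, with the following property. For every even $n$, every initial estimator, every $\kappa$, and every $t\ge1$, with probability at least $1-C\exp(-t)$,
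\[
\Big|\hat\psi_{\CF}-\psi^*-\frac1n\sum_{i=1}^nD^*(O_i)\Big|\le C\Big(\max_{\mathrm{folds}}\|\tilde r\|_2^2+\frac tn\Big).
\]
\end{theorem}

The last theorem shows that the exponents in (a) cannot be improved. In both examples the initial propensity score is exactly correct, and the damped estimator is efficient by (b).

\begin{theorem}\label{t:sharp}
Let $\kappa=1$.
\begin{enumerate}
\item[(i)] Let $p\in(2,4)$, $\beta\in(1/4,1/p)$, and $\lambda=g^{1-1/p}$. There are a law and initial estimates with $e_0=e^*$ and $\|\delta_1\|_\infty+\|\delta_0\|_\infty=m^{-\beta}$ that satisfy all hypotheses of Theorem~\ref{t:main}(a) except the bound on $\psi(Q_m,U_0)-\psi^*$, and for which
\[
\P\big(\hat\psi_{\CF}-\psi^*\le-n^{-\beta}/2\big)\to1.
\]
\item[(ii)] Let $\lambda$ be any nonconstant weight satisfying Assumption~\ref{a:weight}, and let $\eps_m\to0$ with $\sqrt m\,\eps_m\to\infty$. There are a law with $U^*$ bounded away from $0$ and $1$, a constant $c_*\ne0$, and initial estimates with $e_0=e^*$ and $\|\delta_1\|_\infty+\|\delta_0\|_\infty\le3\eps_m$, such that
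\[
\hat\psi_{\CF}-\psi^*=\frac1n\sum_{i=1}^nD^*(O_i)+c_*\eps_m^2+o_p(n^{-1/2}+\eps_m^2).
\]
\end{enumerate}
\end{theorem}

To illustrate (i), take beta weights with $\nu_1=\nu_2=\nu>3/2$, so that the efficiency bound is always finite. Suppose that $e_0=e^*$ and that the outcome errors are uniformly $o(n^{-1/4})$. If $\nu\ge7/4$, then $gh^4$ is bounded, and the undamped estimator is efficient for every law with $\gamma^*>0$. If $\nu<7/4$, it can fail to be $\sqrt n$-consistent.

\subsection{Spline Estimation}
Let $\mathcal X=[0,1]^d$, and suppose $e^*$, $q_1^*$, and $q_0^*$ are H\"older of order $\beta>d/2$. Regress $A$ on a tensor-product spline space of degree greater than $\beta$, with uniform knots and dimension $K\asymp(m/\log m)^{d/(2\beta+d)}$. Regress $Y$ on the same space within each treatment arm, and truncate all fits to $[1/n,1-1/n]$.

For a bounded response and any design law, truncated least squares on a $K$-dimensional space has expected squared $L^2$ error at most $CK\log m/m$ plus eight times the squared approximation error \cite[Theorem 11.3]{GKKW}. The spline approximation error is uniformly $O(K^{-\beta/d})$. Therefore
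\[
\E\|\tilde r\|_2^2\le C(\log m/m)^{2\beta/(2\beta+d)}=o(n^{-1/2}).
\]
By Theorem~\ref{t:main}(c), the one-step TMLE with overlap weights is efficient whenever $\gamma^*>0$. For this weight, the assumptions on the design density, the propensity score, and the range of the outcome regressions in the spline example of \cite{LLM} can all be dropped.

\appendix

\section{Preliminary Estimates}

This appendix collects three pointwise lemmas, which use only Assumption~\ref{a:weight}, and a maximal inequality. We write $z=\logit e$ and $z^*=\logit e^*$. Let $F=\{|\delta_e|>\pi/2\}$, which is the set where these logits are far apart.

\begin{lemma}\label{l:compare}
The logarithms of $u$, $1-u$, $g(u)$, and $h(u)$ are $1$-Lipschitz functions of $\logit u$, and $gh$ is bounded. For $e\in(0,1)$ the following hold.
\begin{enumerate}
\item We have $\max\{g(e),g(e^*),|\delta_e|\}\le\pi\le1$ and $\lambda(e)+\lambda(e^*)\le Ch(e)\pi$. If $g(e^*)>0$, then $g(e^*)h(e^*)\le h(e)\pi$.
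\item On $F$, we have $\pi\le4r_e^2$.
\item Off $F$, we have $g(e^*)>0$ and $|z-z^*|\le\min\{\log3,\,C|\delta_e|/\pi\}$. Moreover, $g(u)\asymp\pi$ and $h(u)\asymp h(e)$ for all $u$ between $e$ and $e^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first three Lipschitz claims follow by differentiation. The monotonicity conditions on $h$ give
\[
h(v)\le h(u)\max\Big\{\frac uv,\frac{1-u}{1-v}\Big\}.
\]
This proves the fourth claim, and also $g(v)h(v)\le h(u)\{u(1-v)+v(1-u)\}$. Taking $u=1/2$ shows that $gh$ is bounded. Taking $u=e$, and using the continuity of $\lambda$ and the identity $\pi=g(e)+g(e^*)+\delta_e^2$, gives (1); the bound $|\delta_e|\le\pi$ holds because $\delta_e=\E[A-e\mid X]$. Part (2) is immediate. Part (3) follows from $\delta_e/\pi=\tanh\{(z^*-z)/2\}$ and the Lipschitz claims.
\end{proof}

\begin{lemma}\label{l:M}
View \eqref{e:M} as a function of $(z,q_1,q_0,\theta)$. Then $M$ and its first partial derivatives are bounded in absolute value by $Ch(e)|a-e|$. For the derivative in $z$, we require $e\notin\cK$.
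\end{lemma}

\begin{proof}
We have $\partial_z=g(e)\partial_e$ and $g(e)\le|a-e|$. Each of $\lambda/g$, $\lambda'$, $g\lambda''$, and $g\,(\lambda/g)'=\lambda'-(1-2u)\lambda/g$ is bounded in absolute value by $Ch$. The claim follows from the product rule.
\end{proof}

In particular, $\E[(M^*)^2\mid X]\le CB$.

\begin{lemma}\label{l:rem}
For $e\in(0,1)$, we have $\E[M(O;U,\theta)\mid X]=\lambda(e^*)(\tau^*-\theta)+R$, where
\begin{equation}\label{e:R}
\begin{split}
R={}&-\{\lambda(e^*)-\lambda(e)-\lambda'(e)\delta_e\}(\tau^*-\theta)\\
&+\delta_e\big[\{w_1(e)-\lambda'(e)\}\delta_1+\{w_0(e)+\lambda'(e)\}\delta_0\big].
\end{split}
\end{equation}
Moreover,
\begin{gather}
|R|\le Ch(e)\,r_e\,r+C|\delta_e|\one\{\Delta\le|\delta_e|\},\label{e:Rbound}\\
|\lambda(e)(\tau-\theta)-\lambda(e^*)(\tau^*-\theta)|\le Ch(e)\sqrt\pi\,r.\label{e:plug}
\end{gather}
If $h\equiv1$ and $\lambda''$ is bounded, then $h(e)r_er$ may be replaced by $|\delta_e|\tilde r$ in \eqref{e:Rbound}, and the right side of \eqref{e:plug} may be replaced by $C\tilde r$.
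\end{lemma}

\begin{proof}
With the weights evaluated at $e$, the conditional mean equals
\[
(\lambda+\lambda'\delta_e)(\tau-\theta)+w_1e^*\delta_1-w_0(1-e^*)\delta_0.
\]
Substituting $e^*=e+\delta_e$ and $\tau=\tau^*-\delta_1+\delta_0$ gives \eqref{e:R}. The second line of \eqref{e:R} is at most $Ch(e)|\delta_e|(|\delta_1|+|\delta_0|)\le Ch(e)r_er$ in absolute value.

Let $T$ be the expression in braces on the first line. On $F$, Lemma~\ref{l:compare} gives $|T|\le Ch(e)\pi\le Ch(e)r_e^2$. Off $F$, suppose first that the closed interval between $e$ and $e^*$ misses $\cK$. Then $|\lambda''|\le Ch(e)/\pi$ on that interval, and Taylor's theorem gives the same bound. If the interval meets $\cK$, then $\Delta\le|\delta_e|$ and $h\le C$ on the interval, so $|T|\le C|\delta_e|$. This proves \eqref{e:Rbound}.

The same division into $F$ and its complement gives $|\lambda(e)-\lambda(e^*)|\le Ch(e)|\delta_e|$. Together with $\lambda(e)\le Ch(e)\pi$, this proves \eqref{e:plug}.

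In the last case, $\lambda$ is Lipschitz, $\lambda\le Cg$, and
\[
|T|\le C\delta_e^2+C|\delta_e|\one\{\Delta\le|\delta_e|\}.
\]
Taylor's theorem at the endpoints gives
\begin{equation}\label{e:small}
|w_1(u)-\lambda'(u)|\le Cu,\qquad|w_0(u)+\lambda'(u)|\le C(1-u).
\end{equation}
Both claims follow, since $e\le e^*+|\delta_e|$ and $1-e\le1-e^*+|\delta_e|$.
\end{proof}

Inequalities of the next type are classical for monotone processes \cite{Pollard}. We include a short proof.

\begin{lemma}\label{l:max}
Let $G_1,\dots,G_m$ be independent right-continuous random functions on $[0,\rho]$, with $G_i(0)=0$ and square-integrable total variations $V_i$. Then
\[
\E\sup_s\Big|\sum_i\{G_i(s)-\E G_i(s)\}\Big|\le C\Big(\sum_i\E V_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By Gaussian symmetrization, it suffices to bound $\E\sup_s|\sum_i\xi_iG_i(s)|$ for independent standard normal $\xi_i$. Condition on the $G_i$. Let $V_i(s)$ be the variation of $G_i$ on $[0,s]$, and put $\Gamma(s)=\sum_iV_iV_i(s)$. Then
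\[
\sum_i\{G_i(s)-G_i(s')\}^2\le|\Gamma(s)-\Gamma(s')|.
\]
The Sudakov--Fernique comparison with Brownian motion at time $\Gamma(s)$ bounds the conditional mean of $\sup_s\sum_i\xi_iG_i(s)$ by $\Gamma(\rho)^{1/2}=(\sum_iV_i^2)^{1/2}$. The process is symmetric and vanishes at $0$, so absolute values cost a factor of $2$. Jensen's inequality finishes the proof.
\end{proof}

\section{Proofs of Theorems \ref{t:path} and \ref{t:terminate}}

Both proofs rest on two features of \eqref{e:ode}. The outcome regressions are monotone in $s$. Also, since $gh$ is bounded and $|\tau_s-\psi_s|\le2$,
\begin{equation}\label{e:elip}
|de_s/ds|\le C\kappa.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:path}]
We treat $s\ge0$; the other direction is the same. Between absorptions, the moving coordinates are the outcome logits of the active units and those of their propensity scores that are not in $\cK$. An active unit has positive weight, so $\Omega_s>0$. The vector field is therefore $C^1$ on an open set, and there is a unique maximal solution.

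Suppose this solution ends at a finite time. By monotonicity and \eqref{e:elip}, all nuisance values have limits. If the propensity score of an active unit has its limit in $(0,1)$, then its outcome logits have bounded speed and remain finite. Maximality thus forces some moving propensity score to reach $\cK\cup\{0,1\}$. We apply the conventions and restart. This can happen at most $m$ times, and the path is constant once no unit is active.

Differentiating $Q_m[\lambda(e_s)(\tau_s-\psi_s)]=0$ between absorptions gives
\begin{equation}\label{e:psidot}
\Omega_s\frac{d\psi_s}{ds}=Q_m\Big[\one_{\mathrm{active}}\big\{\lambda w_1g(q_{1,s})+\lambda w_0g(q_{0,s})+\kappa g(e_s)(\lambda')^2(\tau_s-\psi_s)^2\big\}\Big],
\end{equation}
with the weights evaluated at $e_s$. Hence $\psi_s$ is nondecreasing.

The function $L$ is continuous with values in $[-\infty,0]$, and only inactive units can make it infinite. Since such units remain fixed, $\cI$ is an open interval containing $0$. By \eqref{e:ode}, the $i$th term of $L$ has derivative $M_i(s)-\lambda(e_s)(\tau_s-\psi_s)$. The subtracted terms average to zero, so $L'=S$.

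Under the final hypothesis, $|dz_s/ds|\le C(1+|z_s|)$. Gr\"onwall's inequality then rules out absorption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:terminate}]
We claim that, as $s\to\infty$, every unit satisfies at least one of
\[
\text{(I) }(q_{1,s},q_{0,s})\to(1,0),\qquad\text{(II) }e_s\to0,\qquad\text{(III) }e_s\to1.
\]
This is clear for a unit that becomes inactive. For any other unit, (I) holds if $\int_0^\infty\lambda(e_s)\,ds=\infty$, because $w_1,w_0\ge\lambda$. If the integral is finite, then $\lambda(e_s)\to0$, because this function of $s$ is uniformly continuous by \eqref{e:elip}. Since $\lambda>0$ on $(0,1)$ and $e_s$ is continuous, (II) or (III) follows.

Assign to each unit the first case that it satisfies. This assignment is $\cG$-measurable. Say that unit $i$ \emph{contradicts} its limit if $Y_i\ne A_i$ in case (I), if $A_i=1$ in case (II), and if $A_i=0$ in case (III). Given $\cG$, these events are independent across units. Their probabilities are at least
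\[
e^*(1-q_1^*)+(1-e^*)q_0^*,\qquad e^*,\qquad 1-e^*,
\]
respectively. Each of these is at least $g(e^*)\{g(q_1^*)+g(q_0^*)\}$ at $X_i$. Averaging over the covariates, the probability that no unit contradicts its limit is at most $(1-\gamma^*)^m$.

The term of $L$ belonging to a contradicting unit tends to $-\infty$, and all terms are nonpositive. Thus $L\to-\infty$ at the right end of $\cI$ if that end is infinite. At a finite end, either $L=-\infty$, or all units are inactive and the contradicting unit again gives $L=-\infty$. The conclusion then follows by continuity.

For $s\to-\infty$, case (I) becomes $(q_{1,s},q_{0,s})\to(0,1)$, which is contradicted by $Y_i\ne1-A_i$. This event has conditional probability at least $e^*q_1^*+(1-e^*)(1-q_0^*)$, so the same bound holds.

When $L\to-\infty$ at both ends, the identity $L'=S$ shows that $S$ takes a negative value to the right of $0$ and a positive value to the left. Hence targeting terminates. The last claim holds because $S$ is continuous except at absorption times.
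\end{proof}

\section{Proof of Theorem \ref{t:main}}

We work in one fold. Conditionally on $\cG$, the path is deterministic and the pairs $(A_i,Y_i)$ are independent. The proof has three steps. First, we find a short interval $[-\rho,\rho]$ on which $\psi_s$ passes $\psi^*$. Second, we expand the score uniformly on this interval, separating the units whose propensity logits move little from the others. Third, we bound the remainder and the contribution of the other units.

In this appendix we write $h=h(e_0)$ and $\omega=h\sqrt\pi$. We use two consequences of Markov's inequality without comment. If $f\ge0$ is determined by the training sample, then $Q_m[f]=O_p(\|f\|_1)$. If a nonnegative variable has conditional mean $o_p(b_m)$ given $\cG$, then it is itself $o_p(b_m)$.

\subsection{Expansion of the Score}
Throughout this subsection we assume only Assumptions~\ref{a:weight} and \ref{a:law}, the condition $P^*(\Delta=0)=0$, and
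\begin{equation}\label{e:basic}
Q_m\big[|\delta_e|+g(e^*)(|\delta_1|+|\delta_0|)+\omega^2\one_F\big]=o_p(1).
\end{equation}
Call a nonnegative, uniformly bounded, $\cG$-measurable array $\chi=(\chi_i)_{i\le m}$ \emph{negligible} if $Q_m[\chi\one\{g(e^*)>0\}]=o_p(1)$.

\begin{lemma}\label{l:negl}
Let $\rho=o_p(1)$ be nonnegative and $\cG$-measurable. The arrays
\[
|\delta_1|,\quad|\delta_0|,\quad\one_F,\quad\one_{F^c}|z_0-z^*|,\quad\min\{1,\rho h\},\quad\one\{\Delta\le|\delta_e|+C\rho\}
\]
are negligible. Moreover, $Q_m[\omega^2]=O_p(1)$, and $Q_m[\{\omega^2+B+\lambda(e^*)\}\chi]=o_p(1)$ for every negligible $\chi$.
\end{lemma}

\begin{proof}
By the law of large numbers, it suffices to check negligibility on $\{g(e^*)\ge\eta\}$ for each fixed $\eta>0$. The first two arrays are covered by \eqref{e:basic}. On this set $\pi\ge\eta$, so the next two are at most $C|\delta_e|/\eta$ by Lemma~\ref{l:compare}. The fifth is at most $\one_F+C\rho/\eta$. For every $t>0$, the last is at most $\one\{\Delta\le t\}+(|\delta_e|+C\rho)/t$, and $P^*(\Delta\le t)\to0$ as $t\to0$.

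Off $F$ we have $\omega^2\le CB$, so $Q_m[\omega^2]=O_p(1)$ by \eqref{e:basic}. For every $t>0$,
\[
Q_m[B\chi]\le t\,Q_m[\chi\one\{g(e^*)>0\}]+CQ_m[B\one\{B>t\}].
\]
Since $B$ is integrable, $Q_m[B\chi]=o_p(1)$. The claim for $\omega^2$ follows from this and \eqref{e:basic}. The function $\lambda(e^*)$ is bounded and vanishes where $g(e^*)=0$, which gives the remaining claim.
\end{proof}

\begin{lemma}\label{l:speed}
We have $\Omega_0\to\Omega^*>0$ and $\psi_0\to\psi^*$ in probability. There are constants $c_0,s_0>0$ such that, with probability tending to one, some unit is active throughout $[-s_0,s_0]$ and
\[
\psi_s-\psi_{s'}\ge c_0(s-s')\qquad\text{for }-s_0\le s'\le s\le s_0.
\]
\end{lemma}

\begin{proof}
Uniform continuity of $\lambda$ and \eqref{e:basic} give $Q_m[|\lambda(e_0)-\lambda(e^*)|]=o_p(1)$. Lemma~\ref{l:negl} gives $Q_m[\lambda(e^*)|\tau_0-\tau^*|]=o_p(1)$. The first claim now follows from the law of large numbers.

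Since $\gamma^*>0$, there are $a\in\{0,1\}$ and $\eta>0$ such that $e^*$ and $q_a^*$ both lie in $[3\eta,1-3\eta]$ with positive probability. By \eqref{e:basic}, with probability tending to one, at least a fixed positive fraction of the units have $e_0,q_{a,0}\in[2\eta,1-2\eta]$. These two coordinates have bounded speed while they lie in $[\eta,1-\eta]$, so they stay there for $|s|\le s_0$. Each such unit contributes at least $c$ to the integrand in \eqref{e:psidot}. The other contributions are nonnegative, and $\Omega_s\le\max\lambda$.
\end{proof}

Fix a deterministic sequence $a_m\to0$ with $\sqrt m\,a_m\to\infty$, and set
\[
\rho=(|\psi_0-\psi^*|+a_m)/c_0=o_p(1).
\]
From now on we work on the event of Lemma~\ref{l:speed} intersected with $\{\rho\le s_0\}$. This event belongs to $\cG$, and on it
\begin{equation}\label{e:bracket}
\psi_{-\rho}\le\psi^*-a_m,\qquad\psi_\rho\ge\psi^*+a_m.
\end{equation}
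Call a unit \emph{slow} if $4C_\lambda\kappa\rho h\le1$, and \emph{fast} otherwise. Since $\one_{\fast}\le C\min\{1,\rho h\}$, the array $\one_{\fast}$ is negligible.

\begin{lemma}\label{l:motion}
The following hold uniformly for $|s|\le\rho$.
\begin{enumerate}
\item A slow unit is active, the variation of its propensity logit between $0$ and $s$ is at most $4C_\lambda\kappa\rho h\le1$, and $|e_s-e_0|\le C\kappa\rho h\pi$.
\item A fast unit satisfies $h(e_s)\ge1/(6C_\lambda\rho)$ while it is active.
\item Every unit satisfies $|q_{a,s}-q_{a,0}|\le C\min\{1,\rho h\}$ for $a=0,1$.
\item We have $|\Omega_s-\Omega^*|+|\psi_s-\psi^*|=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an active unit, $|dz_s/ds|\le2C_\lambda\kappa h(e_s)$. The logarithm of the envelope is $1$-Lipschitz in $z$, so $s\mapsto1/h(e_s)$ is Lipschitz with constant $2C_\lambda\kappa$. This proves (2). For a slow unit it gives $h(e_s)\le2h$, and hence the bound on the variation. In particular the unit stays active, and $g(e_s)\le Cg(e_0)\le C\pi$. This proves (1).

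For slow units, (3) follows from $w_a(e_s)\le Ch$. For fast units it is trivial, because $\rho h\ge c$.

By \eqref{e:elip}, $\lambda(e_s)-\lambda(e_0)=o_p(1)$ uniformly over the units. By (3) and $\lambda(e_0)\le Ch\pi$, we have $Q_m[\lambda(e_0)|\tau_s-\tau_0|]\le C\rho Q_m[\omega^2]=o_p(1)$. Together with Lemma~\ref{l:speed}, these bounds give (4).
\end{proof}

Let $R(s)$ denote \eqref{e:R} at $(U_s,\psi_s)$, and put
\[
\bar\Omega=Q_m[\one_{\slow}\lambda(e^*)],\qquad\bar S(s)=\P_m[M^*]-\bar\Omega\,(\psi_s-\psi^*).
\]
The function $\bar S$ is continuous, and $\bar\Omega\to\Omega^*$ in probability by Lemma~\ref{l:negl}.

\begin{lemma}\label{l:expand}
Uniformly for $|s|\le\rho$,
\[
S(s)=\bar S(s)+Q_m[\one_{\slow}R(s)]+\P_m\big[\one_{\fast}\{M(s)-M^*\}\big]+o_p(m^{-1/2}).
\]
In addition, $\P_m[\one_{\slow}\sup_{|s|\le\rho}\{M(s)-M^*\}^2]=o_p(1)$.
\end{lemma}

\begin{proof}
For a slow unit, Lemma~\ref{l:rem} gives
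\[
\E[M_i(s)-M_i^*\mid\cG]=-\lambda(e^*(X_i))(\psi_s-\psi^*)+R_i(s).
\]
We must therefore show that the conditionally centered sum of $M_i(s)-M_i^*$ over the slow units is uniformly $o_p(\sqrt m)$. Let $\chi$ be the sum of the six arrays in Lemma~\ref{l:negl} and of $\sup_{|s|\le\rho}|\psi_s-\psi^*|$. It is negligible. Note also that $\E[h^2(A-e_0)^2\mid\cG]\le\omega^2$ for each unit.

First consider $s=0$. Suppose that the unit is not in $F$ and that $\Delta>|\delta_e|$. Then no corner lies between $e_0$ and $e^*$, so Lemmas~\ref{l:compare} and \ref{l:M} give $|M(0)-M^*|\le Ch|A-e_0|\chi$. In the remaining cases $\chi\ge1$, and we bound $M(0)$ and $M^*$ separately. In all cases,
\[
\E\big[\{M_i(0)-M_i^*\}^2\bigm|\cG\big]\le C(\omega_i^2+B_i)\chi_i.
\]
The average of the right side is $o_p(1)$ by Lemma~\ref{l:negl}. Chebyshev's inequality now handles $s=0$.

Next let $V_i$ be the total variation of $M_i$ on $[-\rho,\rho]$ for a slow unit. By Lemmas~\ref{l:compare} and \ref{l:motion}, $h(e_s)|A-e_s|\le Ch|A-e_0|$ on this interval. The variation of $z_s$ is at most $C\min\{1,\rho h\}$. The functions $q_{1,s}$, $q_{0,s}$, and $\psi_s$ are monotone, so their variations are at most $C\chi$. There is at most one jump in each direction, caused by absorption in $\cK$. It has size at most $Ch|A-e_0|$, and by \eqref{e:elip} it can occur only if $\Delta\le|\delta_e|+C\rho$. Lemma~\ref{l:M} therefore gives
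\[
V_i\le Ch_i|A_i-e_0(X_i)|\chi_i,\qquad \E[V_i^2\mid\cG]\le C\omega_i^2\chi_i.
\]
Apply Lemma~\ref{l:max} conditionally on $\cG$ to the functions $s\mapsto M_i(\pm s)-M_i(0)$, and then use Lemma~\ref{l:negl}. This proves the expansion. The same two second-moment bounds prove the final claim.
\end{proof}

\subsection{Remainder Estimates}
We now impose the hypotheses of Theorem~\ref{t:main}, and begin by checking \eqref{e:basic}. The quantity $|\delta_e|+g(e^*)(|\delta_1|+|\delta_0|)$ is at most $r$ and at most $\tilde r$. For the remaining term, H\"older's inequality and Lemma~\ref{l:compare} give, in case (a),
\[
Q_m[\omega^2\one_F]\le Q_m[\pi h^p]^{2/p}\,Q_m[4r_e^2]^{1-2/p}=o_p(1).
\]
In case (b) we use $\omega^2\one_F\le4h^2r_e^2$, and in case (c) we use $\omega^2\one_F\le2|\delta_e|$.

Next, $\Omega_0(\psi_0-\psi^*)=Q_m[\lambda(e_0)(\tau_0-\psi^*)]$, and $\lambda(e^*)(\tau^*-\psi^*)$ is bounded and centered. By \eqref{e:plug} and the Cauchy--Schwarz inequality,
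\begin{equation}\label{e:initial}
\psi_0-\psi^*=O_p(\|r\|_2+m^{-1/2}).
\end{equation}
In case (c), the same holds with $\tilde r$ in place of $r$. In particular, $\psi_0-\psi^*=o_p(m^{-1/p})$ in case (a), including when $p=4$.

We choose $a_m$ as follows. If $\kappa=1$, take $a_m=m^{-1/2}\log m$. Then $\rho=o_p(m^{-1/p})$ in case (a) and $\rho=o_p(m^{-1/4})$ in case (c). If the path is damped, let $\sqrt m\,a_m$ diverge so slowly that its product with $\|hr_e\|_2$ in case (b), or with $\|\delta_e\|_2$ in case (c), is $o_p(1)$. In all cases $\kappa\rho=o_p(m^{-1/4})$.

\begin{lemma}\label{l:fast}
With probability tending to one, $[-\rho,\rho]\subset\cI$. If $H_i=\sup_{|s|\le\rho}|M_i(s)|+|M_i^*|$, then
\[
\P_m[\one_{\fast}H]=o_p(m^{-1/2}),\qquad\P_m[\one_{\fast}H^2]=o_p(1).
\]
\end{lemma}

\begin{proof}
In cases (b) and (c) we have $\kappa h\le1$, so there are no fast units with probability tending to one. Consider case (a).

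Call a unit \emph{exceptional} if $|A-e_0|>1/2$. This has conditional probability at most $2\pi$. The conditional expected number of fast exceptional units is thus at most
\[
2mQ_m[\one_{\fast}\pi]\le Cm\rho^pQ_m[\pi h^p]=o_p(1).
\]
We may therefore assume that there are none. We may also assume that $6C_\lambda\rho<1/h(1/2)$. By Lemma~\ref{l:motion}(2), the propensity score of a fast unit then never equals $1/2$.

Consider a fast unit with $e_0<1/2$; the other case is symmetric. It has $A=0$, and $e_s<1/2$ throughout. Its term in $L$ involves only $1-e_s$ and $q_{0,s}$, and the logit of $q_{0,s}$ has speed at most $2\max\lambda$. This term stays finite even if the unit becomes inactive. Hence $[-\rho,\rho]\subset\cI$.

While the unit is active, Lemma~\ref{l:M} gives $|M(s)|\le Cg(e_s)h(e_s)\le C$. We claim that
\begin{equation}\label{e:fastmass}
g(e_s)h(e_s)\le C\rho^{p-1}(1+\pi h^p).
\end{equation}
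If $e_s\le e_0$, the monotonicity of $uh(u)$ bounds the left side by $2g(e_0)h\le C\rho^{p-1}\pi h^p$. If $e_0<e_s<1/2$, Lemma~\ref{l:motion}(2) bounds it by $C\rho^{p-1}g(e_s)h(e_s)^p$. The last condition of Assumption~\ref{a:weight} then gives $g(e_s)h(e_s)^p\le C\{1+g(e_0)h^p\}$, which proves \eqref{e:fastmass}.

For an inactive unit $|M(s)|\le2\lambda(e_s)$, so the resulting bounds on $|M(s)|$ persist by the continuity of $\lambda$. Lemmas~\ref{l:compare} and \ref{l:M} also give, for a fast unit,
\[
\E[|M^*|\mid\cG]\le Ch\pi\le C\rho^{p-1}\pi h^p.
\]
Since $\rho^{p-1}=o_p(m^{-1/2})$, the first estimate follows. The second follows from the first, the bound $|M(s)|\le C$, and $Q_m[B\one_{\fast}]=o_p(1)$.
\end{proof}

\begin{lemma}\label{l:slow}
We have $\sup_{|s|\le\rho}Q_m[\one_{\slow}|R(s)|]=o_p(m^{-1/2})$.
\end{lemma}

\begin{proof}
We apply \eqref{e:Rbound} at $U_s$. By \eqref{e:elip}, $|e^*-e_s|\le2\max\{|\delta_e|,C\kappa\rho\}$. Choose a deterministic $b_m=o(m^{-1/4})$ that exceeds $2C\kappa\rho$ with probability tending to one. The corner term is then at most
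\[
C|\delta_e|\one\{\Delta\le2|\delta_e|\}+Cb_m\one\{\Delta\le b_m\}.
\]
Its average is $o_p(m^{-1/2})$ by Assumption~\ref{a:margin}.

For a slow unit, the envelope and $\pi$ change by bounded factors along the path. By Lemma~\ref{l:motion}, the other term in \eqref{e:Rbound} is therefore at most
\begin{equation}\label{e:main-rem}
Ch\,(r_e+\kappa\rho\omega)(r+\rho\omega).
\end{equation}
In case (a), we have $h\ge1$ and $\rho h\le C$ for slow units, so \eqref{e:main-rem} is at most
\[
Chr^2+C\rho^2\pi h^3\le Chr^2+C\rho^{\min\{2,p-1\}}\pi h^p.
\]
The average is $o_p(m^{-1/2})$, because $\rho=o_p(m^{-1/p})$ and $\min\{2,p-1\}/p\ge1/2$.

In case (b), $\kappa h\le m^{-1/2}$. By the Cauchy--Schwarz inequality and \eqref{e:initial}, the average of \eqref{e:main-rem} is
\[
O_p\big\{(\|hr_e\|_2+m^{-1/2})(\|r\|_2+a_m)\big\}=o_p(m^{-1/2}).
\]
In case (c), the last part of Lemma~\ref{l:rem} replaces \eqref{e:main-rem} by $C(|\delta_e|+\kappa\rho)(\tilde r+\rho)$. Its average is $O_p\{(\|\delta_e\|_2+\kappa\rho)(\|\tilde r\|_2+a_m)\}$, which is $o_p(m^{-1/2})$ under either alternative.
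\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{t:main}]
Lemmas~\ref{l:expand}--\ref{l:slow} give
\[
\zeta=\sup_{|s|\le\rho}|S(s)-\bar S(s)|=o_p(m^{-1/2}).
\]
The variable $M^*$ is centered and square integrable, so $\P_m[M^*]=O_p(m^{-1/2})=o_p(a_m)$. By \eqref{e:bracket}, $S(\rho)<0<S(-\rho)$ with probability tending to one. Since $[-\rho,\rho]\subset\cI$, targeting terminates and $|\hat s|\le\rho$.

Suppose $S(0)\ge0$; the other case is symmetric. The score is right-continuous on $[0,\rho]$, so $S(\hat s)\le0$ and hence $\bar S(\hat s)\le\zeta$. Also $S\ge0$ on $\{0\}\cup[0,\hat s)$, so the continuity of $\bar S$ gives $\bar S(\hat s)\ge-\zeta$. It follows that $|S(\hat s)|\le2\zeta$ and
\[
\psi_{\hat s}-\psi^*=\P_m[M^*]/\bar\Omega+o_p(m^{-1/2})=\P_m[D^*]+o_p(m^{-1/2}).
\]
Averaging over the two folds proves the expansion.

By Lemmas~\ref{l:expand} and \ref{l:fast}, $\P_m[\{M(\hat s)-M^*\}^2]=o_p(1)$. By Lemma~\ref{l:motion}, $\Omega_{\hat s}\to\Omega^*$ in probability. The law of large numbers gives $\hat\sigma^2_{\CF}\to\sigma^2$ in probability. For binary $Y$, conditioning on $(X,A)$ shows that
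\[
(\Omega^*)^2\sigma^2\ge\E\big[\lambda(e^*)^2\{g(q_1^*)+g(q_0^*)\}\big]>0.
\]
The central limit theorem and Slutsky's theorem give the last claim.
\end{proof}

\section{Proof of Theorem \ref{t:finite}}

We repeat the preceding argument with concentration inequalities. Here $h\equiv1$, there are no absorptions, and all coordinates have bounded speed. Constants depend only on $\lambda$ and $\gamma^*$.

\begin{proof}[Proof of Theorem~\ref{t:finite}]
The function $w_1(u)=\int_0^1\lambda'(vu)\,dv$ is Lipschitz on $[0,1]$, and so is $w_0$. Hence $M$ extends to a Lipschitz function of $(U,\theta)\in[0,1]^3\times[-1,1]$, which equals $M^*$ almost surely at $(U^*,\psi^*)$. Its derivatives in $q_1$ and $q_0$ are $-(a-e)(w_1-\lambda')$ and $-(a-e)(w_0+\lambda')$. Changing $e$ first and then using \eqref{e:small}, we obtain
\begin{equation}\label{e:Mlip}
|M(s)-M^*|\le C(\tilde r+|s|+|\psi_s-\psi^*|).
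\end{equation}
Let $W(U)=\lambda(e)^2\{g(q_1)+g(q_0)\}$, which is a lower bound for the integrand in \eqref{e:psidot}. Since $\lambda\le Cg$, we similarly have $|W(U_s)-W(U^*)|\le C(\tilde r+|s|)$.

The set $\{g(e^*)\ge\gamma^*\}$ contributes at least $\gamma^*/2$ to the expectation defining $\gamma^*$, and $\lambda(e^*)\ge c$ on it. Therefore $\E[W(U^*)]\ge c$, $\Omega^*\ge c$, and $|D^*|\le C$.

Condition on the training sample, and put $\eps=\|\tilde r\|_2+\sqrt{t/m}$. It suffices to show that $|\psi_{\hat s}-\psi^*-\P_m[D^*]|\le C\eps^2$ with probability at least $1-C\exp(-t)$. The left side is bounded, so we may assume $\eps\le\eps_0$ for a small constant $\eps_0$.

By the inequalities of Bernstein and Hoeffding, the following hold outside an event of probability $C\exp(-t)$. We have $Q_m[\tilde r^2]\le C\eps^2$, and the sample means of $M^*$, $\lambda(e^*)$, $\lambda(e^*)(\tau^*-\psi^*)$, and $W(U^*)$ are within $C\eps$ of their expectations. The bounds that do not involve $M^*$ define an event in $\cG$. On that event, Lemma~\ref{l:rem} and \eqref{e:psidot} give
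\[
|\psi_0-\psi^*|\le C\eps,\qquad c\le d\psi_s/ds\le C\quad\text{for }|s|\le s_0,
\]
for a constant $s_0>0$.

Let $\rho=K\eps\le s_0$, where $K\ge1$ is chosen below. For $|s|\le\rho$, Lemma~\ref{l:rem} gives $Q_m[|R(s)|]\le CK^2\eps^2$. By \eqref{e:Mlip}, $|M_i(s)-M_i^*|\le C(\tilde r_i+K\eps)$, and the variation of $M_i$ is at most $CK\eps$. Lemma~\ref{l:max}, with a variance bound at $s=0$, shows that the supremum of the conditionally centered average of $M(s)-M^*$ has conditional mean at most $CK\eps/\sqrt m$. By the bounded differences inequality, this supremum is at most $CK\eps\sqrt{t/m}$ with conditional probability at least $1-\exp(-t)$. Thus
\[
\sup_{|s|\le\rho}\big|S(s)-\P_m[M^*]+\Omega^*(\psi_s-\psi^*)\big|\le CK^2\eps^2.
\]
Choose $K$ so large that $\pm\Omega^*(\psi_{\pm\rho}-\psi^*)\ge|\P_m[M^*]|+\eps$. Then choose $\eps_0$ so small that $K\eps_0\le s_0$ and $CK^2\eps_0<1$. Now $S(\rho)<0<S(-\rho)$, so $|\hat s|\le\rho$ and $S(\hat s)=0$. Evaluating the last display at $\hat s$ completes the proof.
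\end{proof}

\section{Proof of Theorem \ref{t:sharp}}

In the first example the likelihood becomes zero before the path has moved far enough. In the second, we compute the remainder in Lemma~\ref{l:expand}. Outcomes are binary, $m$ is large, and it suffices to treat one fold.

\begin{proof}[Proof of Theorem~\ref{t:sharp}(i)]
Choose an integer $k$ with $k/\{p(k+1)\}>\beta$. Let $X$ be uniform on $(0,1)$, and set
\[
(q_1^*,q_0^*,e^*)(x)=\begin{cases}
\big(7/8,\ 7/8,\ (2x)^k/2\big),&x\le1/2,\\
\big(7/8,\ 1/8,\ 1/2\big),&x>1/2.
\end{cases}
\]
Take $U_0=(q_1^*-m^{-\beta},q_0^*,e^*)$. With $h=g^{-1/p}$, we have $\pi h(e_0)^p=2$, $h(e_0)r^2\le2m^{-2\beta}$, and $B\le1$. The stated hypotheses therefore hold.

Since $\lambda$ is largest at $1/2$, we have $\psi^*\ge3/8$. Also $\psi_0=\psi^*-m^{-\beta}+O_p(m^{-1/2})$. Units with $x>1/2$ keep $e_s=1/2$, because $\lambda'(1/2)=0$. Thus, with probability tending to one, $\Omega_s\ge c$ and $\psi_s\ge1/3$ for all $s\ge0$. The integrand in \eqref{e:psidot} is at most $Cg(e_s)^{1-2/p}\le C$, so
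\begin{equation}\label{e:slowpsi}
\psi_s\le\psi_0+Cs\qquad\text{for }s\ge0.
\end{equation}

We have $P^*(A=1,X\le x)\asymp x^{k+1}$ as $x\to0$. Hence, with probability tending to one, some treated unit has $e_0\le C(\log m/m)^{k/(k+1)}$. Follow this unit while it is active, $e_s\le1/4$, and $0\le s\le1/4$. Then $|dq_{0,s}/ds|\le1/2$, so $\tau_s\le1-q_{0,s}\le1/4$ and $\tau_s-\psi_s\le-1/12$. Consequently,
\[
\frac{de_s}{ds}=\Big(1-\frac1p\Big)g(e_s)^{1-1/p}(1-2e_s)(\tau_s-\psi_s)\le-ce_s^{1-1/p}.
\]
The propensity score therefore decreases, and it reaches $0$ by time $Ce_0^{1/p}=o(m^{-\beta})$. The unit is treated, so $L=-\infty$ from then on. It follows that $\hat s\le\sup\cI=o_p(m^{-\beta})$. By \eqref{e:slowpsi} and the monotonicity of $\psi_s$,
\[
\psi_{\hat s}-\psi^*\le-m^{-\beta}\{1+o_p(1)\}.\qedhere
\]
\end{proof}

The argument applies to every stopping rule that selects a point of finite log-likelihood, including the global maximizer of $L$.

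\begin{proof}[Proof of Theorem~\ref{t:sharp}(ii)]
Choose $u\in(0,1)\setminus\cK$ with $\lambda'(u)\ne0$, and write $\eps=\eps_m$. Let $X$ be uniform on $\{-1,1\}$, and set
\[
e^*=u,\qquad q_1^*(x)=\frac12+\frac x8,\qquad q_0^*(x)=\frac12-\frac x8.
\]
Then $\tau^*(x)=x/4$, $\psi^*=0$, and $\Omega^*=\lambda(u)$. Define $U_0$ by $\delta_e=0$, $\delta_1=\eps(1+x)$, and $\delta_0=\eps x$. Then $\psi_0=-\eps+o_p(\eps)$.

Condition \eqref{e:basic} holds, so Lemma~\ref{l:expand} applies with $a_m=\eps$, and $\rho=O_p(\eps)$. With probability tending to one, all units are slow and none is absorbed in $[-\rho,\rho]$. On this interval $U_s-U^*=O_p(\eps)$, and hence $R(s)=O_p(\eps^2)$. By \eqref{e:bracket}, the continuous score changes sign there. Therefore $|\hat s|\le\rho$, $S(\hat s)=0$, and
\begin{equation}\label{e:ex2}
\psi_{\hat s}=\P_m[D^*]+Q_m[R(\hat s)]/\lambda(u)+o_p(m^{-1/2}).
\end{equation}
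In particular $\psi_{\hat s}=o_p(\eps)$. By \eqref{e:psidot}, $d\psi_s/ds$ converges in probability, uniformly for $|s|\le\rho$, to
\[
v=\frac{15\lambda(u)}{64g(u)}+\frac{g(u)\lambda'(u)^2}{16\lambda(u)}>0.
\]
It follows that $\hat s=\eps/v+o_p(\eps)$.

Since $g(q_a^*)=15/64$ does not depend on $x$, integrating \eqref{e:ode} gives
\[
e^*-e_{\hat s}=-\frac{g(u)\lambda'(u)}{4v}\,\eps x+o_p(\eps),\qquad q_a^*-q_{a,\hat s}=\eps(x+k_a)+o_p(\eps),
\]
for constants $k_0$ and $k_1$. Insert these expressions in \eqref{e:R}, and use $x^2=1$ and $Q_m[X]=o_p(1)$. The first line of \eqref{e:R} averages to $o_p(\eps^2)$, because its leading term is odd in $x$. Since $w_1+w_0=\lambda/g$, the second line averages to $-\lambda(u)\lambda'(u)\eps^2/(4v)+o_p(\eps^2)$. The claim now follows from \eqref{e:ex2}, with $c_*=-\lambda'(u)/(4v)$.
\end{proof}

\end{document}
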